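# Hybrid quantum state tomography via a single random Clifford

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of compressed-sensing tomography measures Pauli operators in groups, called masks, which make the data a sparse matrix. It was proposed without a guarantee, together with a high-order unitary design to scramble the state. We show that one random Clifford unitary, which merely relabels the Pauli operators, is enough. Any state of dimension $d=2^n$ and rank $r$ is then recovered from $O(r\log d)$ random masks. This is optimal for $r\le d^{0.99}$, and the recovery is stable against noise. For pure states, $n+1$ fixed masks succeed with probability above $0.419$, while $n$ masks can fail with certainty. The reason is a sharp extremal principle: among all pure states, stabilizer states have stochastically the smallest support in a random stabilizer basis. We also show that a random Clifford gives every state coherence $O(\log d)$.

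---

Gross, Liu, Flammia, Becker and Eisert [1] showed that a state of rank $r$ on $n$ qubits can be reconstructed from $O(rd\log^2 d)$ random Pauli expectation values. Gross [2] lowered this to $O(rd\log d)$. Independently chosen Pauli operators, however, lead to dense matrices in the post-processing.

Ref. [1] therefore proposed a second, "hybrid" protocol. One chooses a few patterns of bit flips, the *masks*, and measures every Pauli operator having one of these patterns. The data then form a sparse matrix, and each mask needs at most two measurement bases. The protocol did well in simulations, but no guarantee was proved, and we know of none since. It fails for states concentrated on a few basis vectors. The suggested remedy was to apply first a unitary from a $k$-design with $k\sim n/\log n$.

That remedy gives up Pauli measurements, unless the unitary is a Clifford. So we ask: *can the state be scrambled just by relabeling the Pauli operators?* The Clifford group is not even a 4-design [3], so the moment argument of [1] does not apply. Nevertheless, the answer is yes.

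Our first result is that $O(r\log d)$ random masks suffice after one random Clifford. This attains the optimal number of Pauli operators with sparse data and $O(r\log d)$ bases. For matrix completion from *independent* entries, the optimal rate was reached only recently [5, 6]. Those theorems do not cover masks, where $n$ random bits select $d$ entries at once. In tomography, Cho and Kim [7] use $r\,\mathrm{polylog}\,d$ independently drawn Clifford bases, and $O(n^3)$ of them to initialize their pure-state algorithm. They also obtain nearly optimal copy complexity, which we do not.

Our second result is exact. Montanaro and Shepherd [8], answering a question of Aaronson, proved that Hadamard gates on a suitable set of qubits make all amplitudes of any pure state nonzero. By averaging, at least a fraction $2^{-n}$ of the stabilizer bases has this property. We show that the fraction always exceeds $0.419$, and we determine the worst-case distribution of the support size. It follows that any pure state is recovered with this probability from $2n+1$ stabilizer bases.

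Finally, we show that a random Clifford provides the incoherence for which the $k$-design was introduced.

***Matrix recovery using masks.*** Index the standard basis by $\mathbb F_2^n$, and write the Pauli operators as $w(u,v)=\bigotimes_k i^{u_kv_k}(\sigma^x)^{u_k}(\sigma^z)^{v_k}$. Let $\mathcal M_u$ keep the entries $(x,x+u)$ of a matrix and erase the rest. Knowing $\operatorname{tr}\rho\,w(u,v)$ for all $v$ is equivalent, by a Walsh–Hadamard transform, to knowing $\mathcal M_u\rho$. The mask $0$ is measured in the standard basis. A mask $u\ne0$ is measured in the two stabilizer bases $|x\rangle\pm|x+u\rangle$ and $|x\rangle\pm i|x+u\rangle$.

Given a unitary $U$ and a set $S$ of masks, we measure $U^\dagger w(u,v)U$ for $u\in S$ and all $v$. We then solve the convex program of [1] over Hermitian $\sigma$:
$$
\min\|\sigma\|_{\rm tr}\quad\text{subject to}\quad \operatorname{tr}\sigma=1,\quad \mathcal M_u\big(U(\sigma-\rho)U^\dagger\big)=0\quad(u\in S).\tag{1}
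$$
Here $\|\cdot\|_{\rm tr}$, $\|\cdot\|_2$ and $\|\cdot\|$ denote the trace, Frobenius and operator norms. The minimizers of (1) are exactly the states that agree with the data. We say that $\rho$ is *recovered* if it is the only one.

**Theorem 1 (Hybrid tomography).** *Let $\rho$ be any state of rank $r$, and let $0<\delta\le1/2$. Draw $U$ uniformly from the Clifford group, or from any unitary 2-design. Let $S$ consist of $0$ and $s\ge c\,\delta^{-1}r\ln d$ independent uniform masks, where $c$ is an absolute constant. Then $\rho$ is recovered with probability at least $1-\delta-1/d$.*

*Conversely, let $r<d$ be a power of two. For any nonadaptive random choice of a Clifford and at most $m$ masks, some state of rank $r$ is recovered with probability at most $m/(r\log_2(d/r))$.*

The proof has two ingredients. A rescaling of the rows, in the spirit of [11], reduces the coherence to a constant. A modified golfing scheme [1, 2] then builds a dual certificate one mask at a time. Truncation has been used in golfing before [12], as has joint control of rows and entries [4, 6]. Here the truncated part is carried forward to later steps, and one potential function shows that it is cleared in time.

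*Proof:* For an orthogonal projector $E\neq0$, let $\mathcal P_TA=EA+AE-EAE$. This projects the Hermitian matrices onto a subspace $T$, with complement $\mathcal P_T^\perp A=(\mathbb 1-E)A(\mathbb 1-E)$. Write $(A,B)=\operatorname{tr}AB$. For the random masks $u_1,\dots,u_s$, put
$$
\mathcal R_u=d\,\mathcal M_u,\qquad \mathcal R=\frac1s\sum_{i=1}^s\mathcal R_{u_i}.
$$
Then $\mathbb E\,\mathcal R_u$ is the identity and $0\le\mathcal R\le d$.

**Lemma 1.** *Suppose that $E_{xx}\le\nu/d$ for all $x$, and that $s\ge10^6\nu\ln d$. With probability at least $1-1/d$, the following both hold.*

*(a) $(A,\mathcal RA)\ge\frac12\|A\|_2^2$ for all $A\in T$.*

*(b) There are Hermitian $Y_i=\mathcal M_{u_i}Y_i$ with $\|Y_i\|\le80\nu/s$, whose sum $Y$ satisfies*
$$
Y=E+G-X,\qquad G\in T^\perp,\quad\|G\|\le\tfrac14,\quad\|X\|_2\le d^{-3}.\tag{2}
$$

We give the construction here and the estimates in the Appendix. Let $\ell=\ln d$ and $\gamma=80\ell/s$. A *cell* $J$ is a single entry, a row or a column, so each entry lies in three cells. The *capacity* $c_J$ of a cell is
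$$
a=\frac{\nu}{d\ell}\ \text{ for entries},\qquad b=\frac1\ell\sqrt{\frac\nu d}\ \text{ for rows and columns}.
$$
A Hermitian matrix $X$ puts the *load* $t_J=\|X_J\|_2/c_J$ on $J$, where $X_J$ is its restriction to $J$. Its clipped version $H$ is
$$
H_{xy}=X_{xy}/\tau_{xy},\qquad\tau_{xy}=\max\Big(1,\max_{J\ni(x,y)}t_J\Big).
$$
This matrix is Hermitian, and $\|H_J\|_2\le c_J$ for every cell. Start from $X_0=E$. With $H_i$ the clipped version of $X_{i-1}$, define
$$
Y_i=\gamma\mathcal R_{u_i}H_i,\qquad X_i=X_{i-1}-\gamma H_i-\gamma\mathcal P_T(\mathcal R_{u_i}H_i-H_i).\tag{3}
$$
The residual $X_i$ is allowed to leave $T$. Because of this, clipping causes no bias: summing (3) gives
$$
Y+X_s=E+G,\qquad G=\gamma\sum_i\mathcal P_T^\perp(\mathcal R_{u_i}H_i-H_i),\tag{4}
$$
and $G$ is a sum of small martingale differences. To control $X_s$ we use the potential
$$
\Phi(X)=\sum_Jc_J^2(\cosh t_J-1).
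$$
Each mask reduces its expectation by a factor $1-\gamma/8$, which leads to (2).

Now we rescale. Let the $r$ columns of $\Psi$ be an orthonormal basis for the range of $U\rho U^\dagger$, and let $p_x=(\Psi\Psi^\dagger)_{xx}$. Define a positive definite diagonal matrix $D$ by
$$
D_{xx}^2=\min\Big(1,\frac{r}{\delta d\,p_x}\Big).
$$
For a 2-design, $dp_x$ has mean $r$ and variance $r(d-r)/(d+1)\le r$. Use $(y-z)_+\le y^2/(4z)$ with $y=dp_x-r$ and $z=r(1/\delta-1)$. This gives
$$
\mathbb E\operatorname{tr}(\mathbb 1-\Psi^\dagger D^2\Psi)=\mathbb E\sum_x\Big(p_x-\frac r{\delta d}\Big)_+\le\frac{\delta}{4(1-\delta)}\le\frac\delta2 .
$$
The matrix under the trace is positive semidefinite. Hence $\Psi^\dagger D^2\Psi\ge\frac12\mathbb 1$, except with probability $\delta$. The projector
$$
E=D\Psi(\Psi^\dagger D^2\Psi)^{-1}\Psi^\dagger D
$$
then satisfies $E_{xx}\le2D_{xx}^2p_x\le\nu/d$ with $\nu=2r/\delta$. It does not depend on the masks, so Lemma 1 applies with $c=2\cdot10^6$.

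Let $\sigma$ be a state that agrees with the data. Put $\Delta=DU(\sigma-\rho)U^\dagger D$, with components $\Delta_T\in T$ and $\Delta_T^\perp\in T^\perp$. Since $D$ is diagonal, $\mathcal M_u\Delta=0$ for $u\in S$. In particular $\operatorname{tr}\Delta=0$. Moreover, $E$ projects onto the range of $DU\rho U^\dagger D$, so $\Delta_T^\perp\ge0$. By (a),
$$
\tfrac12\|\Delta_T\|_2^2\le(\Delta_T,\mathcal R\Delta_T)=(\Delta_T^\perp,\mathcal R\Delta_T^\perp)\le d\,(\operatorname{tr}\Delta_T^\perp)^2 .
$$
By (b),
$$
0=(\mathbb 1-Y,\Delta)\ge\tfrac34\operatorname{tr}\Delta_T^\perp-d^{-3}\|\Delta\|_2\ge\Big(\tfrac34-d^{-3}\sqrt{2d+1}\Big)\operatorname{tr}\Delta_T^\perp .\tag{5}
$$
The last bracket is positive. Thus $\Delta_T^\perp=0$, then $\Delta=0$, and so $\sigma=\rho$. The converse is proved in the Appendix. $\square$

The matrix $D$ appears only in the analysis. The program (1) does not need to know it.

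***Robustness to noise.*** The same certificate gives an error bound that depends only logarithmically on the dimension.

**Observation 1 (Robustness).** *In the first part of Theorem 1, let $U$ be a uniform Clifford. With probability at least $1-2\delta-1/d$, every state $\sigma$ satisfies*
$$
\|\sigma-\rho\|_{\rm tr}=O\big((r/\delta)^2\sqrt\varepsilon\,\log d\big),\qquad\varepsilon:=\max_{u\in S}\big\|\mathcal M_u\big(U(\sigma-\rho)U^\dagger\big)\big\|_{\rm tr}.
$$

Note that $\|\mathcal M_uA\|_{\rm tr}=\sum_x|A_{x,x+u}|\le\|A\|_{\rm tr}$. Suppose the true state is within $\varepsilon_1$ of $\rho$ in trace norm, and each of its masks is estimated to within $\varepsilon_2$. Then any state that fits the estimates to within $\varepsilon_2$ has $\varepsilon\le\varepsilon_1+2\varepsilon_2$.

***Vanishing amplitudes in a stabilizer basis.*** For a pure state, the obstacle to using very few masks is that amplitudes may vanish. The next theorem says exactly how often this can happen. Let $\operatorname{supp}\psi=\{x:\psi_x\ne0\}$.

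**Theorem 2 (Stabilizer states have the smallest support).** *Let $\beta_1,\dots,\beta_n\in\{0,1\}$ be independent, with $\Pr[\beta_j=1]=1/(2^j+1)$. For every nonzero $\psi\in\mathbb C^d$, every $0\le k\le n$ and a uniform Clifford $U$,*
$$
\Pr\big[\,|\operatorname{supp}U\psi|\ge2^{n-k}\big]\ \ge\ \Pr[\beta_1+\dots+\beta_n\le k].
$$
*Equality holds for stabilizer states. In particular, all $d$ amplitudes of $U\psi$ are nonzero with probability at least*
$$
\prod_{j=1}^n(1+2^{-j})^{-1}>0.419 .
$$

The distribution for stabilizer states is known (see, e.g., [16]). The new statement is that no vector does worse. The idea is to measure amplitudes 2-adically, which is suggested by the relation between stabilizer states and Barnes–Wall lattices [15].

*Proof:* The 2-adic absolute value of $\mathbb Q$ extends to $\mathbb C$ [14]. Fix an extension $|\cdot|_*$. It is multiplicative, vanishes only at $0$, and satisfies
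$$
|z+z'|_*\le\max(|z|_*,|z'|_*),\qquad|\sqrt2|_*<1 .
$$
The first inequality is an equality whenever $|z|_*\ne|z'|_*$.

Let $\mathcal V$ be the orbit of $|0\rangle$ under the finite group generated by Hadamard, phase and CNOT gates. For a set $K$ of commuting Hermitian Pauli operators, let $\mathcal V_K$ be the set of their common eigenvectors in $\mathcal V$. Define
$$
N_K(\eta)=\max_{\phi\in\mathcal V_K}|\langle\phi|\eta\rangle|_*,\qquad\mu=N_\emptyset(\psi)>0 .
$$
Call $\phi\in\mathcal V$ *extremal* if $|\langle\phi|\psi\rangle|_*=\mu$. Call $K$ *good* if $\mathcal V_K$ contains an extremal vector. The empty set is good, and subsets of good sets are good.

Let $P$ be a Hermitian Pauli operator commuting with $K$, and put $A_P=(\mathbb 1+P)/\sqrt2$. We claim that for every vector $\eta$,
$$
N_K(A_P\eta)\le N_{K\cup\{P\}}(\eta)\le N_K(\eta).\tag{6}
$$
Take $\phi\in\mathcal V_K$. If $\phi$ is an eigenvector of $P$, then $A_P\phi$ is $0$ or $\sqrt2\phi$. Otherwise some Pauli operator $Q$ with $Q\phi=\phi$ anticommutes with $P$, and $A_P\phi=2^{-1/2}(Q+P)\phi$. The unitary $2^{-1/2}(Q+P)$ is a Clifford conjugate of a Hadamard gate, so $A_P\phi\in\mathcal V_{K\cup\{P\}}$. Since $A_P$ is Hermitian, (6) follows. It has two consequences.

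*(i) Pauli operators map extremal vectors to extremal vectors.* Indeed,
$$
\langle P\phi|\psi\rangle=\sqrt2\,\langle\phi|A_P\psi\rangle-\langle\phi|\psi\rangle .
$$
For extremal $\phi$, the second term has size $\mu$. By (6), the first is strictly smaller.

*(ii) Let $K$ be good, and let $P,Q$ commute with $K$ and anticommute with each other. Then $K\cup\{P\}$ or $K\cup\{Q\}$ is good.* Anticommutation gives the identity
$$
\mathbb 1=\sqrt2\,(A_P+A_Q)-A_PA_Q-A_QA_P .
$$
Apply it to $\psi$ and use (6):
$$
\mu=N_K(\psi)\le\max\big(N_K(A_P\psi),N_K(A_Q\psi)\big)\le\max\big(N_{K\cup\{P\}}(\psi),N_{K\cup\{Q\}}(\psi)\big).
$$

Now reveal the operators $P_t=U^\dagger\sigma^z_tU$ for $t=1,\dots,n$. Start with $K=\emptyset$. *Accept* $P_t$ into $K$ if $K\cup\{P_t\}$ is good, and *reject* it otherwise.

View Pauli operators modulo phases as vectors in the symplectic space $\mathbb F_2^{2n}$. Let $W$ be the span of $P_1,\dots,P_{t-1}$. Given the past, $P_t$ is uniform on $W^\perp\setminus W$. Let $B$ be the set of $P$ commuting with $K$ for which $K\cup\{P\}$ is not good. By (ii), the elements of $K\cup B$ commute, so they lie in a Lagrangian subspace $L$. Every operator rejected earlier belongs to $B$, so $W\subseteq L$. Therefore
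$$
\Pr[P_t\text{ is rejected}\mid\text{past}]\le\frac{|L\setminus W|}{|W^\perp\setminus W|}=\frac{2^n-2^{t-1}}{2^{2n-t+1}-2^{t-1}}=\frac1{2^{n-t+1}+1}.\tag{7}
$$
Thus the number of rejections is stochastically dominated by $\sum_j\beta_j$.

Let $I$ be the set of accepted indices. The $P_t$ with $t\in I$ have a common extremal eigenvector. The operators $U^\dagger\sigma^x_tU$ flip its eigenvalues one at a time, and by (i) they keep it extremal. So none of the $2^{|I|}$ joint eigenspaces is orthogonal to $\psi$. In other words,
$$
\text{every pattern of bits on }I\text{ occurs in }\operatorname{supp}U\psi .\tag{8}
$$
This gives $|\operatorname{supp}U\psi|\ge2^{|I|}$ and proves the inequality.

Finally, let $\psi$ be a stabilizer state with Lagrangian $L_0$. Then $|\operatorname{supp}U\psi|=2^{n-k}$, where $k=\dim(L_0\cap\operatorname{span}(P_1,\dots,P_n))$. The intersection gains a dimension at step $t$ exactly when $P_t$ lies in the Lagrangian $(L_0\cap W^\perp)+W$. The conditional probability of this equals the right side of (7). $\square$

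***Tomography of pure states with $n+1$ masks.*** Let $S_k$ be the set of masks with at most one $1$ among their first $n-k$ bits. It has $2^k(n-k+1)$ elements. The set $S_0$ corresponds to $2n+1$ bases, which are known to determine generic pure states [9]. After a random Clifford, the guarantee holds for every pure state.

**Observation 2 (Pure states).** *With a uniform Clifford and the masks $S_k$, every pure state is recovered with probability at least $\prod_{j=k+1}^n(1+2^{-j})^{-1}$. This is at least $1-2^{-k}$, and it exceeds $0.419$ for the $n+1$ masks $S_0$. In contrast, for almost every pure state, no Clifford and no set of $n$ masks lead to recovery.*

***Incoherence from Clifford unitaries.*** Theorem 2 keeps amplitudes from vanishing. Our last result keeps them from being large.

**Theorem 3 (Incoherence).** *For every state $\omega$, every $t>0$ and a uniform Clifford $U$,*
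$$
\Pr\Big[\max_x\langle x|U\omega U^\dagger|x\rangle\ge\frac td\Big]\le\frac{2\ln(2d)}t .
$$

Take $\omega$ to be the normalized projector onto the range of $\rho$. This gives the incoherence condition of Observation 3 in [1] with $\mu_0=2\delta^{-1}\ln(2d)$, except with probability $\delta$. For pure states, a Haar-random unitary also gives order $\log d$. The $k$-design of [1] does retain one advantage, its failure probability $1/d$. No polylogarithmic $\mu_0$ achieves this with a Clifford, because by Theorem 2 a stabilizer state has coherence $2^k$ with probability $2^{-O(k^2)}$.

The proof is in the Appendix. It adapts the exponential potentials used by Jaber, Kumar and Zuckerman for linear hashing [10].

***Discussion.*** The structure of the hybrid method costs only a constant factor in the number of observables, and the scrambling it needs is a relabeling of Pauli operators. Pooling the data from independent repetitions reduces the failure probability exponentially, since more data only shrink the set of consistent states.

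All guarantees here hold for each fixed state, with probability taken over the protocol. We have not optimized the constant in Theorem 1 or the powers of $r$ in Observation 1. Observation 2 concerns exact data, because the 2-adic argument does not bound the ordinary size of an amplitude. It remains open whether, with constant probability, every amplitude of a unit vector is at least $1/\mathrm{poly}(d)$ in a random stabilizer basis.

## Appendix

### Details of the proof of Theorem 1

In Lemma 1 we have $\nu\ge\operatorname{tr}E\ge1$, so $\gamma\le\gamma\nu\le8\cdot10^{-5}$.

#### Large-deviation bounds

We use two results of Tropp [17].

*Matrix Chernoff.* Take $s$ independent positive semidefinite operators on a space of dimension $N$, each with mean $\mathbb 1$ and norm at most $L$. Their average has an eigenvalue below $1/2$ with probability at most $Ne^{-s/(8L)}$.

*Matrix Freedman.* Let $Z_i$ be Hermitian $d\times d$ martingale differences. Suppose that $\|Z_i\|\le L$ and $\|\sum_i\mathbb E[Z_i^2\mid\text{past}]\|\le V$ almost surely. Then
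$$
\Pr\Big[\Big\|\sum_iZ_i\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2/2}{V+Lt/3}\Big).
$$

#### Injectivity on $T$

A matrix $W=\mathcal M_uW$ has at most one nonzero entry in each row and column. Hence $\|EW\|_2^2$ and $\|WE\|_2^2$ are at most $(\nu/d)\|W\|_2^2$. The two terms of $\mathcal P_TW=EW+(\mathbb 1-E)WE$ are orthogonal, so
$$
\|\mathcal P_TW\|_2^2\le(2\nu/d)\|W\|_2^2.\tag{9}
$$
Thus $\|\mathcal P_T\mathcal R_u\mathcal P_T\|\le2\nu$. By the Chernoff bound, part (a) fails with probability $p_1\le d^2e^{-s/(16\nu)}$.

#### The noise in one step

Fix $X$ and its clipped version $H$. For a uniform mask $u$, put
$$
W=\mathcal M_uH,\qquad\xi=\gamma\mathcal P_T(dW-H).
$$
Then $\mathbb E\xi=0$. We first show that each $A\in\{EW,WE,EWE\}$ satisfies, for every cell $J$,
$$
\|A_J\|_2\le\frac\nu d\,c_J,\qquad\mathbb E\|A_J\|_2^2\le\frac\nu{d^2}\,c_J^2.\tag{10}
$$
The squared norms of row $y$ in $EW$ and in $WE$ are
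$$
\sum_x|E_{yx}|^2|H_{x,x+u}|^2\qquad\text{and}\qquad|H_{y,y+u}|^2E_{y+u,y+u}.
$$
We have $\sum_x|E_{yx}|^2=E_{yy}\le\nu/d$. Clipping gives $|H_{x,x+u}|^2\le a^2=b^2\nu/d$ and $\mathbb E|H_{x,x+u}|^2\le b^2/d$. This proves (10) for these rows. A row of $EWE$ is no longer than the same row of $EW$. Columns follow by taking adjoints.

If $A=AE$, then $|A_{yz}|$ is at most $\sqrt{\nu/d}=a/b$ times the norm of row $y$. This covers the entries of $WE$ and $EWE$. Those of $EW$ follow by taking adjoints.

From (9) and (10) we obtain
$$
\|\xi_J\|_2\le6\gamma\nu c_J,\qquad\mathbb E\|\xi_J\|_2^2\le9\gamma^2\nu c_J^2,\qquad\mathbb E\|\xi\|_2^2\le2\gamma^2\nu\|H\|_2^2.\tag{11}
$$

#### Decay of the potential

Let $g(t)=\sinh t/t$ and $h(t)=(\cosh t-1)/t^2$, extended continuously to $t=0$. Both are increasing, $h\ge1/2$, and $0\le(\ln g)'\le1$. We can write
$$
\Phi(X)=\sum_{x,y}|X_{xy}|^2\sum_{J\ni(x,y)}h(t_J)\ \ge\ \tfrac32\|X\|_2^2\ \ge\ \tfrac32\|H\|_2^2.\tag{12}
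$$

Consider first the deterministic part of a step. For $0\le\theta\le\gamma$, every load of $X-\theta H$ is within $\theta$ of the corresponding load of $X$. Differentiating gives
$$
-\frac{d}{d\theta}\Phi(X-\theta H)\ge(1-\gamma)e^{-\gamma}\sum_{x,y}\frac{|X_{xy}|^2}{\tau_{xy}}\sum_{J\ni(x,y)}g(t_J).
$$
Let $t$ be the largest of the three loads at $(x,y)$. If $t\ge1$, then $g(t)/\tau_{xy}=\sinh t/t^2\ge h(t)$. If $t\le1$, then $g(t)/\tau_{xy}\ge1\ge h(t)$. In both cases $h(t)\ge\frac13\sum_{J\ni(x,y)}h(t_J)$. So the right side is at least $\Phi(X)/4$, and
$$
\Phi(X-\gamma H)\le(1-\gamma/4)\Phi(X).\tag{13}
$$

Next we add the noise, using a standard estimate (cf. [13]). On a real Euclidean space, the Hessian of $\cosh\|z\|$ has norm at most $\cosh\|z\|$. If $\zeta$ has mean zero and $\|\zeta\|\le1/2$, Taylor's theorem therefore gives
$$
\mathbb E\cosh\|z+\zeta\|\le(1+\mathbb E\|\zeta\|^2)\cosh\|z\|.
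$$
Apply this in each cell with $\zeta=-\xi_J/c_J$. Write $\cosh=(\cosh-1)+1$, and recall that each entry lies in three cells. By (11)–(13),
$$
\begin{aligned}
\mathbb E\,\Phi(X-\gamma H-\xi)&\le(1+9\gamma^2\nu)\,\Phi(X-\gamma H)+3\,\mathbb E\|\xi\|_2^2\\
&\le(1-\gamma/4+13\gamma^2\nu)\,\Phi(X)\ \le\ (1-\gamma/8)\,\Phi(X).
\end{aligned}
$$

All loads of $X_0=E$ are at most $\ell$, and $h(\ell)\le e^\ell/2$. Hence $\Phi(E)\le\frac32d^2$, and
$$
\mathbb E\|X_s\|_2^2\le d^2e^{-\gamma s/8}=d^{-8}.
$$
By Markov's inequality, $\|X_s\|_2>d^{-3}$ has probability $p_2\le d^{-2}$.

#### The martingale

Clipping gives $\|\mathcal R_uH\|\le da=\nu/\ell$, and by averaging $\|H\|\le\nu/\ell$. So $\|Y_i\|\le80\nu/s$, and each term of $G$ in (4) has norm at most $160\nu/s$.

The matrix $\mathbb E(\mathcal R_uH)^2$ is diagonal, with entries $d\sum_y|H_{xy}|^2\le\nu/\ell^2$. Centering and compressing by $\mathbb 1-E$ cannot increase the norm of the second moment. We may therefore take $V=s\gamma^2\nu/\ell^2=6400\nu/s$. By Freedman's inequality, $\|G\|>1/4$ has probability
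$$
p_3\le2d\exp\Big(-\frac{s}{2.1\cdot10^5\,\nu}\Big)\le2d^{-3.7}.
$$
For all $d\ge2$ we have $p_1+p_2+p_3\le1/d$. This proves Lemma 1.

#### The lower bound

We follow the stabilizer argument of [2]. Let $\rho$ be the normalized projector onto a uniformly random stabilizer code of dimension $r$. Its stabilizer group has order $d/r$.

Suppose the measured elements of this group do not generate it. Then some nontrivial character is trivial on all of them. Multiplying the signs of the stabilizers by this character gives a different state with the same data. So recovery requires at least $\log_2(d/r)$ measured nonidentity elements.

At most $md$ Pauli operators are measured. The expected number of such elements is therefore at most
$$
md\,\frac{d/r-1}{d^2-1}\le\frac mr .
$$
Markov's inequality gives the claimed bound on average over codes, and hence for some code. $\square$

### Details for Observation 1

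Keep the notation and the events from the proof of Theorem 1, and put $\kappa=\operatorname{tr}\Delta_T^\perp$. Since $D\le\mathbb 1$, we have $\kappa\le1$ and $\|\mathcal M_u\Delta\|_{\rm tr}\le\varepsilon\le2$ for $u\in S$. Thus $\|\mathcal R^{1/2}\Delta\|_2\le\sqrt d\,\varepsilon$. Part (a) of Lemma 1 gives $\|\Delta_T\|_2\le\sqrt{2d}\,(\varepsilon+\kappa)$, and so $d^{-3}\|\Delta\|_2\le\frac38(\varepsilon+\kappa)$. In place of (5) we find
$$
(1+80\nu)\varepsilon\ge(\mathbb 1-Y,\Delta)\ge\tfrac34\kappa-\tfrac38(\varepsilon+\kappa).
$$
Hence $\kappa\le217\nu\varepsilon$.

Let $B=E\Delta E$ and $\tilde\sigma=DU\sigma U^\dagger D$. Then $\Delta-B=\tilde\sigma-E\tilde\sigma E$. Since $\tilde\sigma\ge0$ and $\operatorname{tr}\tilde\sigma\le1$, the Cauchy–Schwarz inequality gives $\|\Delta-B\|_{\rm tr}\le\kappa+2\sqrt\kappa\le3\sqrt\kappa$. Also $|B_{xy}|\le\|B\|\nu/d$. Therefore
$$
\tfrac12\|B\|_2^2\le(B,\mathcal RB)\le\nu\|B\|\max_i\|\mathcal M_{u_i}B\|_{\rm tr}\le\nu\|B\|_2\,(\varepsilon+3\sqrt\kappa).
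$$
As $B$ has rank at most $r\le\nu$, it follows that $\|\Delta\|_{\rm tr}=O(\nu^2\sqrt\varepsilon)$.

Finally, $\|\sigma-\rho\|_{\rm tr}\le\|D^{-2}\|\,\|\Delta\|_{\rm tr}$. By Theorem 3, $\max_xdp_x/r\le2\delta^{-1}\ln(2d)$, except with probability $\delta$. In that case $\|D^{-2}\|\le2\ln(2d)$. $\square$

### Details for Observation 2

Write $\eta=U\psi$. By (7), the first $n-k$ steps are all accepted with at least the stated probability. By (8), every prefix of length $n-k$ then occurs in $\operatorname{supp}\eta$. Join $x,y\in\operatorname{supp}\eta$ if $x+y\in S_k$, that is, if their prefixes differ in at most one bit. This graph is connected.

Let $\sigma$ be a state that agrees with $|\eta\rangle\langle\eta|$ on $S_k$. Its diagonal vanishes outside $\operatorname{supp}\eta$, so its range is supported there. For each edge $xy$, the vector $\bar\eta_y|x\rangle-\bar\eta_x|y\rangle$ has expectation zero in $\sigma$, and so lies in its kernel. For any $\chi$ in the range of $\sigma$, the ratio $\chi_x/\eta_x$ is thus constant along edges. Hence $\sigma=|\eta\rangle\langle\eta|$.

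For the last claim, note that almost every $\psi$ has full support in all stabilizer bases and no vanishing Pauli expectation value. Let $|S|\le n$.

If $S$ does not span $\mathbb F_2^n$, choose $v\ne0$ orthogonal to $S$. Then $w(0,v)\eta$ is a different state with the same data.

Otherwise $S$ is a basis, and some $v$ has $v\cdot u=1$ for all $u\in S$. Split $\eta=\eta_++\eta_-$ into eigenvectors of $w(0,v)$, and put $\lambda=\|\eta_-\|/\|\eta_+\|\ne1$. Then $\lambda\eta_++\lambda^{-1}\eta_-$ is a different unit vector with the same data. $\square$

### Proof of Theorem 3

Let $q(x)=\sum_{i<j}q_{ij}x_ix_j$ have independent uniform coefficients in $\mathbb F_2$. Follow a uniform Clifford $U_0$ by the diagonal gate $(-1)^{q(x)}$ and a Hadamard gate on each qubit. The product $U$ is again a uniform Clifford. We condition on $U_0$.

Write $U_0\omega U_0^\dagger=CC^\dagger$, and let $f(x)$ be the rows of $C$. Then $\sum_x\|f(x)\|^2=1$, and
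$$
d\,\langle z|U\omega U^\dagger|z\rangle=\|F(z)\|^2,\qquad F(z)=\sum_x(-1)^{q(x)+z\cdot x}f(x).
$$

Let $q_k$ be the part of $q$ involving only the first $k$ variables. For $y\in\mathbb F_2^{n-k}$, $z\in\mathbb F_2^k$ and $\lambda>0$, define
$$
F_{k,y}(z)=\sum_{x\in\mathbb F_2^k}(-1)^{q_k(x)+z\cdot x}f(x,y),\qquad\varphi_{k,y}=2^{-k}\sum_z\cosh\big(\lambda\|F_{k,y}(z)\|\big)\ge1 .
$$
The vector $l=(q_{i,k+1})_{i\le k}$ is uniform and independent of $q_k$. For $e\in\mathbb F_2$,
$$
F_{k+1,y}(z,e)=F_{k,0y}(z)+(-1)^eF_{k,1y}(z+l).
$$
Since $t\mapsto\cosh\sqrt t$ is convex, any two vectors $\alpha,\alpha'$ satisfy
$$
\tfrac12\big(\cosh\|\alpha+\alpha'\|+\cosh\|\alpha-\alpha'\|\big)\le\cosh\|\alpha\|\,\cosh\|\alpha'\|.
$$
Averaging over $l$ gives $\mathbb E_l\,\varphi_{k+1,y}\le\varphi_{k,0y}\,\varphi_{k,1y}$.

The two factors on the right are dependent, so we take logarithms. By Jensen's inequality, $\sum_y\ln\varphi_{k,y}$ is a supermartingale in $k$. At $k=n$ there is a single term $\ln\varphi_n\ge0$, and
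$$
\mathbb E\ln\varphi_n\le\sum_x\ln\cosh\big(\lambda\|f(x)\|\big)\le\lambda^2/2 .
$$
If $\|F(z)\|^2\ge t$ for some $z$, then $\ln\varphi_n\ge\lambda\sqrt t-\ln(2d)$. Choose $\lambda=2\ln(2d)/\sqrt t$. By Markov's inequality, this event has probability at most $\lambda^2/(2\ln(2d))=2\ln(2d)/t$. $\square$
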